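# Horizon-Free Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) in time-homogeneous linear Markov decision processes (MDPs) with dimension $d$, horizon $H$ and total reward at most one. Previous horizon-free guarantees for this model require anchor points, whose features contain all other features in their convex hull. We remove this assumption. If the data are trajectories and every feature has leverage at most $L$ under the behavior policy, then $\tilde\Theta(L\min\{L,dH\}/\varepsilon^2)$ trajectories are necessary and sufficient to find an $\varepsilon$-optimal policy, for $\varepsilon\lesssim1/d$. Ordinary least-squares value iteration on the pooled data attains this rate. The horizon can therefore be removed, at the price of squaring the coverage parameter. It cannot be removed for policy evaluation, for independently sampled transitions, or under single-policy second-moment coverage. Finally, we give a polynomial-time pessimistic algorithm that is horizon-free under single-policy first-moment coverage.

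## 1 Introduction

Offline RL seeks a good policy from logged experience, without further interaction with the environment. Logged episodes are often long, so it matters whether long episodes make learning harder. Jiang and Agarwal (2018) proposed to study this question with the total reward of an episode normalized to one. A guarantee is called *horizon-free* if the number of episodes it needs is polylogarithmic in the horizon $H$. Ren et al. (2021) proved such guarantees for offline RL in tabular MDPs. Given $K$ episodes in which every state-action pair has frequency at least $d_m$, both policy evaluation and policy optimization have leading error $\tilde O(\sqrt{1/(Kd_m)})$.

However, their extension to linear MDPs needs *anchor points*: every feature must be a convex combination of a few well-sampled ones. The learner then only interpolates, and the estimated transition operator is itself a Markov kernel. In a general linear MDP the learner must extrapolate, possibly from very noisy transitions to nearly deterministic ones. Is offline RL still horizon-free without anchor points? If so, how many episodes does it need? To our knowledge both questions have remained open, and this paper answers them.

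We measure coverage by the largest leverage $L$ of a feature under the behavior policy. It equals $1/d_m$ in the tabular case. The usual least-squares analysis gives suboptimality $\tilde O(\sqrt{dLH/K})$. Our contributions are as follows.

- We prove a minimax lower bound of $\Omega(\sqrt{L\min\{L,dH\}/K})$ for policy optimization from trajectories. In particular, the rate $\sqrt{L/K}$ of the anchored case is unattainable.
- We show that pooled least-squares value iteration, `LSVI-Pool`, has suboptimality $\tilde O(L/\sqrt K+dL^2/K)$. Together with the usual bound, this determines the minimax sample complexity in all of $d,L,H,\varepsilon$, up to logarithms, for $\varepsilon\lesssim1/d$. When $L=O(d)$, it lowers $d^2H/\varepsilon^2$ to $d^2/\varepsilon^2$.
- We show that a factor $\sqrt H$ in the error is unavoidable in three neighboring problems. As one consequence, evaluating a given policy can take $\tilde\Omega(H)$ times as many episodes as finding a near-optimal one.
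- We propose `Pess-LSVI-Pool`, which competes with every policy $\pi$ at the rate $\tilde O(d^2C_\pi/\sqrt K)$. The first-moment coverage coefficient $C_\pi$ need not be known.

### 1.1 Related Works

**Horizon-free online RL.** Horizon-free regret is known for tabular MDPs (Zhang et al., 2021; R. Zhou et al., 2026), linear mixture MDPs (Zhou and Gu, 2022) and linear MDPs (Zhang et al., 2024). The last work is the closest to ours in technique. It uses the Bellman inequality to bound the variance of one step's optimal value function along the other steps of a trajectory, together with a $\mathrm{poly}(d)$ bound on $\sum_h\|V_h^*-V_{h+1}^*\|_\infty$. Its algorithm explores actively, is computationally inefficient, and has regret $\tilde O(d^{5.5}\sqrt K+d^{6.5})$. We use the same inequality, but telescope at each sampled state. This loses no factor of $d$ and applies directly to least-squares iterates.

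**Horizon-free offline RL.** Ren et al. (2021) obtain suboptimality $\tilde O(\sqrt{1/(Kd_m)}+d/(Kd_m))$ with anchor points. Yin and Wang (2021) also assume anchors, and remark that the assumption is strong. Wang et al. (2025) give model-based guarantees that scale with the complexity of the transition class. For a linear MDP this complexity can grow with the number of states.

**Offline RL with linear function approximation.** Pessimistic value iteration (Y. Jin et al., 2021) and its variance-weighted refinements (Yin et al., 2022; Xiong et al., 2023) fit each step separately and need a number of episodes polynomial in $H$. Duan et al. (2020) give upper and local lower bounds for evaluation in homogeneous MDPs. Kitamura et al. (2023) avoid anchors in discounted problems, using a generative model that lets the learner choose its samples. Tkachuk et al. (2024) show a different benefit of trajectory data, under linear $q^\pi$-realizability.

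Section 2 defines the problem and Section 3 gives the lower bounds. Sections 4 and 5 present the two algorithms, and Section 6 concludes. Complete proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|u\|_G=\sqrt{u^\top Gu}$. The map $\mathrm{clip}_{[a,b]}$ is projection onto $[a,b]$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

## 2 Preliminaries

Consider an MDP with measurable state space $\mathcal S$, finite action set $\mathcal A$ and horizon $H$. At a pair $x=(s,a)$, the environment draws a reward $R\in[0,1]$ and a next state from a law that depends only on $x$. The reward has mean $r(x)$ and the next state has law $P(\cdot|x)$. We write $Pf(x)=\int f\,dP(\cdot|x)$. From every initial state and under every policy, the $H$ rewards of an episode sum to at most one almost surely.

We index value functions by the number $n$ of *remaining* steps. Thus $V_n^\pi$ is the $n$-step value of $\pi$, and
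$$V_0^*=0,\qquad Q_n^*=r+PV_{n-1}^*,\qquad V_n^*(s)=\max_aQ_n^*(s,a).$$
These functions take values in $[0,1]$ for $n\le H$. The suboptimality of $\pi$ at $s$ is $V_H^*(s)-V_H^\pi(s)$.

The learner receives $K$ i.i.d. trajectories of $H$ transitions each. They come from an unknown initial distribution and an unknown behavior policy, which may be randomized and history dependent. We list the $N=KH$ transitions in order as $(x_t,R_t,s_t')$, with $x_t=(s_t,a_t)$. Within a trajectory $s_t'=s_{t+1}$. Hence every bounded $f$ satisfies
$$\Big|\sum_{t=1}^Nf(s_t')-\sum_{t=1}^Nf(s_t)\Big|\le K(\sup f-\inf f).\tag{1}$$

### 2.1 Linear Markov Decision Process

**Definition 1** (Linear MDP; C. Jin et al., 2020). The MDP is linear with known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if
$$P(\cdot|x)=\langle\phi(x),\mu(\cdot)\rangle,\qquad r(x)=\langle\phi(x),\theta\rangle$$
for an unknown vector $\mu$ of finite signed measures and an unknown $\theta\in\mathbb R^d$.

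For bounded $V$ let $w(V)=\theta+\int V\,d\mu$, so that $r+PV=\phi^\top w(V)$. Write $\phi_t=\phi(x_t)$, and set
$$\Lambda=\sum_{t=1}^N\phi_t\phi_t^\top,\qquad\Sigma=\frac1N\,\mathbb E\Lambda.$$
The data have *coverage $L$* if $\Sigma$ is invertible and $\|\phi(x)\|_{\Sigma^{-1}}^2\le L$ for all $x$.

**Remark 1.** Necessarily $L\ge d$. If $\|\phi\|_2\le1$, one may take $L=1/\lambda_{\min}(\Sigma)$. If there are anchor points, each of frequency at least $d_m$, convexity allows $L=1/d_m$.

## 3 Minimax Lower Bound

The following bounds hold even if the learner knows the rewards and the behavior policy. Here $c>0$ is an absolute constant. The proofs are in Appendix A.

**Theorem 1.** *Let $d\ge5$, $H\ge2$, $L\ge16d$ and $K\ge1$. For every algorithm, there is a $d$-dimensional linear MDP, trajectory data with coverage $L$, and a state $s$ such that the output $\hat\pi$ satisfies*
$$\mathbb E\big[V_H^*(s)-V_H^{\hat\pi}(s)\big]\ge c\min\Big\{1,\sqrt{\frac{L\min\{L,dH\}}{K}}\Big\}.$$

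*Proof sketch.* A machine earns $1/H$ per step until it fails. Good actions fail with probability of order $1/H$, and differ from each other through an unknown vector. The behavior policy reveals this vector only through risky actions, which it takes with frequency $p\asymp d/L$. The larger their failure probability $q$, the noisier the information. The machine must survive long enough to provide coverage, which permits $q\asymp\min\{1,1/(pH)\}$. The resulting loss is of order $H\sqrt{qd^2/(pN)}$. ∎

The hypercube of actions and the coordinatewise testing argument follow the online lower bounds of D. Zhou et al. (2021) and H. Zhou et al. (2022). The additional ingredient is that the informative actions are much noisier than the useful ones. The same family shows where horizon-free learning ends.

**Theorem 2.** *Let $d,H,L,K$ be as in Theorem 1. Every algorithm has worst-case expected error or suboptimality at least:*

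*(a) $c\min\{1,\sqrt{LH/K}\}$ for estimating $V_H^\pi(s)$ for a given stationary policy $\pi$, from trajectories with coverage $L$ in dimension 5;*

*(b) $c\min\{1,\sqrt{dLH/K}\}$ for policy optimization, if the $KH$ pairs $x_t$ are instead drawn i.i.d. from an arbitrary distribution with coverage $L$;*

*(c) $c\min\{1,\sqrt{H/K}\}$ for policy optimization from trajectories in dimension 5, if we only assume that $\phi(x)\phi(x)^\top\preceq16\Sigma$ at every pair $x$ visited by a fixed optimal policy.*

Part (a) is a finite-sample counterpart of the local lower bound of Duan et al. (2020), which also uses a behavior policy that moves between states of high and low target value. We include it for comparison with Theorem 3.

## 4 `LSVI-Pool` Algorithm

We now show that a classical algorithm matches Theorem 1. The proofs are in Appendix B.

### 4.1 Algorithm Description

The algorithm is fitted Q-iteration (Ernst et al., 2005) with linear functions, using all $N$ transitions at every step. It has no tuning parameter and takes $O(HN|\mathcal A|d+Nd^2+d^3)$ arithmetic operations.

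**Algorithm 1** (`LSVI-Pool`)

1. If $\Lambda$ is singular, return any policy. Otherwise set $\hat V_0=0$.
2. For $n=1,\dots,H$, set
$$\hat w_n=\Lambda^{-1}\sum_t\phi_t\big(R_t+\hat V_{n-1}(s_t')\big),\qquad\hat Q_n=\phi^\top\hat w_n,\qquad\hat V_n(s)=\mathrm{clip}_{[0,1]}\max_a\hat Q_n(s,a).$$
3. Return the policy $\hat\pi$ that is greedy for $\hat Q_n$ when $n$ steps remain.

### 4.2 Suboptimality Analysis

For $f:\mathcal S\to[-1,1]$, define
$$\eta_t(f)=f(s_t')-Pf(x_t),\qquad M(f)=\sum_t\eta_t(f),\qquad\mathbb V(f)=\sum_t\big[P(f^2)-(Pf)^2\big](x_t).$$
The noise in the $n$-th regression is governed by $\mathbb V(\hat V_{n-1})$, which can be of order $N$ for a particular $n$. We show that the *sum* of these $H$ variances is also of order $N$.

Call $f$ *$\ell$-typical* if
$$|M(f)|\le\mathbb V(f)+\ell\quad\text{and}\quad|M(f^2)|\le\tfrac12\mathbb V(f)+\ell.$$
With high probability, this holds uniformly over a class when $\ell$ is of the order of its metric entropy (Lemma 5). The next two lemmas are deterministic.

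**Lemma 1** (Variance budget). *Let $V_0,\dots,V_H:\mathcal S\to[0,1]$, with every $1-V_n$ being $\ell$-typical. Suppose that*
$$g_{n,t}:=V_n(s_t)-PV_{n-1}(x_t)\ge-e_{n,t}\qquad(n\in[H],\ t\in[N]),$$
*where $e_{n,t}\ge0$. Define the budget $B=N+\sum_{n,t}e_{n,t}+H\ell$. Then*
$$\sum_{n=0}^{H-1}\mathbb V(V_n)\le4B,\qquad\sum_{n,t}|g_{n,t}|\le6B.$$

*Proof sketch.* Put $U_n=1-V_n$. Up to error terms, $\mathbb V(V_{n-1})$ is bounded by twice $\sum_t[U_{n-1}(s_t')^2-U_n(s_t)^2]$. This expression telescopes in $t$ by (1), and then in $n$. ∎

The hypothesis says that no logged action increases the value in expectation. Optimal values satisfy it with $e_{n,t}=0$, whatever the behavior policy. The values of a fixed policy need not satisfy it, which explains Theorem 2(a). Independent transitions need not satisfy (1), which explains Theorem 2(b).

To remove $d$ from the leading term, we use $V_n^*$ as a reference function, in the spirit of Xiong et al. (2023). This requires a smaller budget for the remainder.

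**Lemma 2.** *Let $(V_n)$ and $(V_n')$ satisfy the hypotheses of Lemma 1, with budgets $B$ and $B'$. Suppose every $\Delta_n=V_n-V_n'$ is $\ell$-typical and $\|\Delta_n\|_\infty\le\rho\le1$. Then*
$$\sum_{n=0}^{H-1}\mathbb V(\Delta_n)\le26\rho(B+B')+2H\ell.$$

**Theorem 3.** *Suppose the trajectories have coverage $L$. Let $\delta\in(0,1)$ and $\iota=\log(4LN/\delta)$. With probability at least $1-\delta$, `LSVI-Pool` satisfies*
$$\|V_H^*-V_H^{\hat\pi}\|_\infty+\|V_H^*-\hat V_H\|_\infty\lesssim\min\Big\{L\sqrt{\frac\iota K}+\frac{dL^2\iota}K,\ \sqrt{\frac{dLH\iota}K}\Big\}.$$

*Proof sketch.* Regressing the fixed function $V_n^*$ gives uniform error about $(L/N)\sqrt{\mathbb V(V_n^*)}$. By Lemma 1 and Cauchy–Schwarz, these errors sum to about $(L/N)\sqrt{HN}=L/\sqrt K$. If $E$ is the total error, Lemma 2 bounds the contribution of $\hat V_n-V_n^*$ by about $\sqrt{E\,dL^2/K}$. Solving for $E$ gives the first bound. The second is the usual least-squares bound. ∎

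Taking $\delta=\varepsilon/2$ and comparing with Theorem 1 gives the sample complexity.

**Corollary 1.** *Let $d\ge5$, $H\ge2$, $L\ge16d$ and $\varepsilon\le c/d$ for a small absolute constant $c$. Under coverage $L$, the number of trajectories necessary and sufficient for expected suboptimality $\varepsilon$ is*
$$\tilde\Theta\Big(\frac{L\min\{L,dH\}}{\varepsilon^2}\Big).$$

**Remark 2.** The second bound in Theorem 3 also holds for independent transitions, so Theorem 2(b) is tight up to logarithms.

**Remark 3.** For constant $d$ and $L$, an $\varepsilon$-optimal policy and its value can be learned from $\tilde O(1/\varepsilon^2)$ trajectories. Evaluating a prescribed policy can require $\Omega(H/\varepsilon^2)$. There is no such gap with anchor points (Ren et al., 2021).

## 5 `Pess-LSVI-Pool`: an Algorithm for Partial Coverage

Logged data may cover one good policy without covering every feature. By Theorem 2(c), comparing second moments cannot give a horizon-free guarantee in this case. We compare first absolute moments instead. Let $C_\pi(s)\in[1,\infty]$ be the smallest $C$ such that
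$$\mathbb E_\pi\big[\,|\phi(X_h)^\top u|\ \big|\ \text{initial state }s\big]\le\frac CN\sum_{t=1}^N|\phi_t^\top u|\qquad\text{for all }u\in\mathbb R^d,\ h\in[H],\tag{2}$$
where $X_h$ is the $h$-th pair visited by $\pi$. Taking $u=\mu(\mathcal S)$ shows that $C\ge1$. The coefficient depends on the observed data, and can be finite even if $\pi$ never visits a logged pair.

In this section we assume $\|\phi\|_2\le1$ and $\|w(V)\|_2\le W$ for all $V:\mathcal S\to[0,1]$, with $W\ge1$ known. The usual normalization gives $W=2\sqrt d$. We set $\iota=\log(4dNW/\delta)$.

### 5.1 Algorithm Description

We modify pessimistic value iteration (Y. Jin et al., 2021) in two ways. First, each sample is weighted by the inverse of its uncertainty. These are online $\ell_1$ Lewis-type weights (Cohen and Peng, 2015; Woodruff and Yasuda, 2023), and Zhao et al. (2023) use related weights to adapt to unknown variances. Second, the penalty at each step is set from that step's residuals. This is needed because Lemma 1 controls the variances only on average over steps.

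**Algorithm 2** (`Pess-LSVI-Pool`, with a sufficiently large absolute constant $c_0\ge1$)

1. Set $\Gamma_0=W^{-2}I$. For $t=1,\dots,N$, set
$$z_t=\|\phi_t\|_{\Gamma_{t-1}^{-1}},\qquad\omega_t=\mathrm{clip}_{[1,N]}(1/z_t),\qquad\Gamma_t=\Gamma_{t-1}+\omega_t\phi_t\phi_t^\top.$$
2. Set $\Gamma=\Gamma_N$ and $\hat V_0=0$. For $n=1,\dots,H$, with $y_t=R_t+\hat V_{n-1}(s_t')$, set
$$\hat w_n=\Gamma^{-1}\sum_t\omega_t\phi_ty_t,\qquad\zeta_n=\sum_t\big(y_t-\mathrm{clip}_{[0,2]}(\phi_t^\top\hat w_n)\big)^2,\qquad\beta_n=c_0\big(d\sqrt{\iota\zeta_n}+d^3\iota^2\big),$$
$$\hat Q_n=\phi^\top\hat w_n-\beta_n\|\phi\|_{\Gamma^{-1}},\qquad\hat V_n(s)=\mathrm{clip}_{[0,1]}\max_a\hat Q_n(s,a).$$
3. Return the policy $\hat\pi$ that is greedy for $\hat Q_n$ when $n$ steps remain.

### 5.2 Suboptimality Analysis

**Theorem 4.** *With probability at least $1-\delta$, `Pess-LSVI-Pool` satisfies, simultaneously for all policies $\pi$ and states $s$,*
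$$V_H^\pi(s)-V_H^{\hat\pi}(s)\lesssim C_\pi(s)\,\frac{d^2\iota^{3/2}}{\sqrt K}.$$
*This remains true if the initial states and actions in the data depend on earlier trajectories.*

*Proof sketch.* The weights make the regression error depend only on the total variance, and they ensure $\sum_t\|\phi_t\|_{\Gamma^{-1}}=\tilde O(d)$. The penalties therefore add little to the budget in Lemma 1, and the average of $\beta_n$ is $\tilde O(d\sqrt K)$. By (2), the uncertainty under $\pi$ is $\tilde O(C_\pi d/N)$ at each step. See Appendix C. ∎

**Remark 4.** The linear dependence on $C_\pi$ is necessary. Suppose the data have coverage $L$ and $\Lambda\succeq N\Sigma/2$, which holds with high probability once $K$ exceeds $L$ by a logarithmic factor. Then every $f=\phi^\top u$ satisfies
$$\|f\|_\infty^2\le\frac{2L}N\sum_tf(x_t)^2\le\frac{2L}N\|f\|_\infty\sum_t|f(x_t)|,$$
so $C_\pi\le2L$ for all $\pi$. Theorem 1 with $d=5$ and $H=\lceil L\rceil$ therefore excludes any horizon-free bound with a smaller power of $C_\pi$. Its instances can be rescaled to have $W=O(1)$.

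## 6 Conclusion and Future Work

Offline policy optimization from trajectories is horizon-free in linear MDPs without anchor points, and ordinary least-squares value iteration attains the minimax rate. The cost of extrapolation is a quadratic dependence on the coverage parameter. The guarantee relies on both the trajectory structure and the Bellman optimality inequality, and fails when either is absent.

Two gaps remain. We do not know whether the term $dL^2/K$, which matters only for $\varepsilon\gtrsim1/d$, is necessary. We also do not know the optimal power of $d$ in Theorem 4.

## A Proofs in Section 3

**The family.** Fix an integer $m\ge1$ and parameters
$$p\in(0,\tfrac12],\qquad q\in[\tfrac1{2H},\tfrac12],\qquad\kappa\ge1,\qquad b\in\{0,1\}.$$
Put $\alpha=1/(4H)$ and
$$\gamma=\min\Big\{\frac\alpha2,\ \frac q{2\kappa},\ \frac m{8\kappa}\sqrt{\frac q{pN}}\Big\}.\tag{3}$$
The states are *up* and *down*. The actions are *idle*, (*safe*, $a$) and (*probe*, $a$), for $a\in\{\pm1\}^m$. An instance is indexed by $v\in\{\pm1\}^m$. With $\mathbf e_1,\dots,\mathbf e_4$ the standard basis of $\mathbb R^4$, its features and transitions are as follows.

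| State | Action | Feature | Probability that the next state is down |
|---|---|---|---|
| up | idle | $(\mathbf e_1,0)$ | $\alpha$ |
| up | (safe, $a$) | $(\mathbf e_1,a)$ | $\alpha-\gamma\langle a,v\rangle/m$ |
| up | (probe, $a$) | $(\mathbf e_2,\kappa a)$ | $q-\kappa\gamma\langle a,v\rangle/m$ |
| down | not idle | $(\mathbf e_3,0)$ | $1$ |
| down | idle | $(\mathbf e_4,0)$ | $1-b$ |

The reward is $1/H$ in state up and zero in state down, so the total reward is at most one. This is a linear MDP of dimension $m+4$, with
$$\mu(\text{down})=(\alpha,q,1,1-b,-\gamma v/m),\quad\mu(\text{up})=(1,1,1,1,0)-\mu(\text{down}),\quad\theta=(\tfrac1H,\tfrac1H,0,0,0).$$

The initial state is uniform. In state up, the behavior policy probes with probability $p$, using a fresh uniform $a$, and otherwise idles. In state down, it idles with probability $1/2$ and otherwise plays a fixed other action.

**Coverage.** Let $u$ be the expected fraction of samples in state up. Since $\mathbb Ea=0$ and $\mathbb Eaa^\top=I_m$,
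$$\Sigma=\mathrm{diag}\Big(u(1-p),\ up,\ \frac{1-u}2,\ \frac{1-u}2,\ up\kappa^2I_m\Big).$$
Suppose that
$$u\ge\tfrac14,\qquad1-u\ge\tfrac p2.\tag{4}$$
Then the values of $\|\phi\|_{\Sigma^{-1}}^2$ in the five rows of the table are at most
$$8,\qquad8+\frac{4m}{p\kappa^2},\qquad\frac{4(1+m)}p,\qquad\frac4p,\qquad\frac4p.\tag{5}$$
Each of these is at most $8m/p$.

Condition (4) holds for trajectories in the following two cases.

- Suppose $b=0$ and $pq\le1/(4H)$. The state down is absorbing, and up is left with probability at most $1/(2H)$ per step. Thus $u\in[\frac14,\frac12]$.
- Suppose $b=1$ and $q=1/2$. From either state, the next state is up with probability at least $1/2$ and down with probability at least $p/2$.

**Information.** Let $v$ and $v'$ differ in one coordinate. Among the behavior actions, only probes have different laws under $v$ and $v'$. Their failure probabilities lie in $[q/2,3/4]$ and differ by $2\kappa\gamma/m$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, and there are at most $pN$ probes in expectation. By the chain rule and (3), the laws of the data satisfy
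$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le pN\cdot\frac{32\kappa^2\gamma^2}{m^2q}\le\frac12.$$
Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_v,\mathbb P_{v'})\le\tfrac12.\tag{6}$$

**Values.** For $z\in[0,2\gamma]^H$, define
$$F(z)=\frac1H\sum_{h=1}^H\prod_{j<h}(1-\alpha+\gamma-z_j).$$
Each factor lies in $[1-\frac3{8H},1]$, so a product of at most $H$ factors is at least $1/2$. Hence $\partial_jF\le-(H-j)/(2H)$, and
$$F(0)-F(z)\ge\sum_{j=1}^H\frac{H-j}{2H}z_j,\qquad\text{where}\quad\sum_{j=1}^H\frac{H-j}{2H}=\frac{H-1}4\ge\frac H8.\tag{7}$$

**Lemma 3.** *If $b=0$ and $v$ is uniform, every algorithm has expected suboptimality at least $\gamma H/16$ at state up.*

*Proof.* The state down is absorbing and has value zero. Any policy is therefore equivalent in value to a random sequence of actions, played for as long as the state is up. Given the data, the law of this sequence does not depend on $v$.

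Let $\bar a_j=a$ if the $j$-th action is (safe, $a$), and $\bar a_j=0$ otherwise. Since $q/2\ge\alpha$, the $j$-th failure probability is at least $\alpha-\gamma+z_j$, where
$$z_j=\frac\gamma m\sum_{i=1}^m(1-\bar a_{j,i}v_i)\in[0,2\gamma].$$
The sequence thus has value at most $F(z)$. Always playing (safe, $v$) is optimal and has value $F(0)$.

Pair each $v$ with its flip in coordinate $i$. Since $|\bar a_{j,i}|\le1$, (6) gives $\mathbb E[\bar a_{j,i}v_i]\le1/2$. Therefore $\mathbb Ez_j\ge\gamma/2$, and (7) finishes the proof. ∎

When $\kappa=1$ and $p=8m/L$, (3) becomes
$$\gamma H=\frac18\min\Big\{1,\sqrt{\frac{mqHL}{8K}}\Big\}.\tag{8}$$

**Proof of Theorem 1.** Take $m=d-4\ge d/5$, $\kappa=1$, $b=0$, $p=8m/L$ and $q=\min\{\frac12,\frac1{4pH}\}$. Then $p\le1/2$, $q\ge1/(2H)$ and $pq\le1/(4H)$. By (5), the data have coverage $L$. Moreover,
$$\frac{mqHL}8=\min\Big\{\frac{mHL}{16},\frac{L^2}{256}\Big\}.$$
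Lemma 3 and (8) give the result. ∎

**Proof of Theorem 2.** (a) Take $m=\kappa=b=1$, $p=8/L$ and $q=1/2$. The data have coverage $L$. Let $\pi$ always play (safe, $+1$), so that it never leaves down. Its value at up is $F(0)$ if $v=1$, and $F(2\gamma,\dots,2\gamma)$ if $v=-1$. By (7), these differ by at least $\gamma H/4$. The sum of an estimator's expected absolute errors on the two instances is at least this difference times $1-\mathrm{TV}$. By (6), one of the errors is at least $\gamma H/16$. Now apply (8).

(b) Take $m=d-4$, $\kappa=1$, $b=0$, $p=8m/L$ and $q=1/2$. Draw each state independently and uniformly, and draw its action from the behavior policy. Then $u=1/2$, so (4) holds and the coverage is $L$. The proofs of (6) and Lemma 3 are unchanged. Now apply (8).

(c) Take $m=1$, $\kappa=\sqrt H$, $b=0$, $p=1/(2H)$ and $q=1/2$. Then $pq=1/(4H)$, so $u\in[\frac14,\frac12]$. By (5), safe actions have $\|\phi\|_{\Sigma^{-1}}^2\le16$. Pairs in state down have $\|\phi\|_{\Sigma^{-1}}^2=2/(1-u)\le4$. This gives the stated condition for the optimal policy (safe, $v$). By (3), $\gamma H=\frac18\min\{1,\sqrt{H/K}\}$, and Lemma 3 applies. ∎

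## B Proofs in Section 4

By definition, $\mathbb V(f)=\sum_t[f(s_t')^2-(Pf(x_t))^2]-M(f^2)$. Hence every $\ell$-typical $f$ satisfies
$$\mathbb V(f)\le2\sum_t\big[f(s_t')^2-(Pf(x_t))^2\big]+2\ell.\tag{9}$$

**Proof of Lemma 1.** Put $U_n=1-V_n$, so that $\mathbb V(U_n)=\mathbb V(V_n)$ and $M(U_n)=-M(V_n)$. The hypothesis reads $U_n(s_t)-PU_{n-1}(x_t)\le e_{n,t}$. Both terms on the left lie in $[0,1]$, so
$$U_n(s_t)^2-(PU_{n-1}(x_t))^2\le2e_{n,t}.$$
Applying (9) to $U_{n-1}$ and (1) to $U_{n-1}^2$ gives
$$\mathbb V(V_{n-1})\le2K+2\sum_t\big[U_{n-1}(s_t)^2-U_n(s_t)^2\big]+4\sum_te_{n,t}+2\ell.$$
Sum over $n\in[H]$. For each $t$, the bracket telescopes to at most one. The total is at most $4N+4\sum_{n,t}e_{n,t}+2H\ell\le4B$.

For the second claim, (1) and typicality give
$$\sum_tg_{n,t}=\sum_t\big[V_n(s_t)-V_{n-1}(s_t')\big]+M(V_{n-1})\le\sum_t\big[V_n(s_t)-V_{n-1}(s_t)\big]+K+\mathbb V(V_{n-1})+\ell.$$
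Sum over $n$ and use $|g_{n,t}|\le g_{n,t}+2e_{n,t}$. This yields
$$\sum_{n,t}|g_{n,t}|\le2N+4B+H\ell+2\sum_{n,t}e_{n,t}\le6B.\qquad∎$$

**Proof of Lemma 2.** Let $g'_{n,t}$ be the quantity $g_{n,t}$ for $(V_n')$. Since $\Delta_n(s_t)-P\Delta_{n-1}(x_t)=g_{n,t}-g'_{n,t}$,
$$\Delta_n(s_t)^2-(P\Delta_{n-1}(x_t))^2\le2\rho\,(|g_{n,t}|+|g'_{n,t}|).$$
By (9) and (1),
$$\mathbb V(\Delta_{n-1})\le2K\rho^2+2\sum_t\big[\Delta_{n-1}(s_t)^2-\Delta_n(s_t)^2\big]+4\rho\sum_t(|g_{n,t}|+|g'_{n,t}|)+2\ell.$$
Summing over $n$ and applying Lemma 1 gives $4N\rho^2+24\rho(B+B')+2H\ell$. The claim follows from $B+B'\ge2N$ and $\rho\le1$. ∎

**Proof of Theorem 3.** We may assume $K\ge c_1L\iota$ for a large absolute constant $c_1$, since otherwise both bounds are trivial. In particular $d\iota\le K$. The algorithm is invariant under invertible linear changes of the features. We may therefore assume $\Sigma=I$ and $\|\phi\|_2\le\sqrt L$.

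*Step 1: the good event.* Define
$$\mathcal V=\Big\{s\mapsto\mathrm{clip}_{[0,1]}\max_a\phi(s,a)^\top w:\ \|w\|_2\le3\Big\},\qquad\mathcal F=\{1-V,\ V-V':\ V,V'\in\mathcal V\}.$$
The parametrization is $\sqrt L$-Lipschitz into the supremum norm. Both classes thus have $1/N$-nets of log-cardinality $O(d\iota)$. Each $V_n^*$ lies in $\mathcal V$, because the parameter $w$ of $Q_n^*$ satisfies $\|w\|_2^2=w^\top\Sigma w\le1$.

Let $\xi(f)=\sum_t\phi_t\eta_t(f)$ and $\xi_R=\sum_t\phi_t(R_t-r(x_t))$. With probability at least $1-\delta$, all of the following hold:

1. $\Lambda\succeq NI/2$.
2. Every $f\in\mathcal F$ is $\ell$-typical, with $\ell=O(d\iota)$.
3. $\|\xi_R\|_2\lesssim\sqrt{LK\iota}$.
4. $\|\xi(V_n^*)\|_2\lesssim\sqrt L\,\big(\sqrt{\iota\,\mathbb V(V_n^*)}+\iota\big)$ for all $n<H$.
5. $\|\xi(f)\|_2\lesssim\sqrt L\,\big(\sqrt{d\iota\,\mathbb V(f)}+d\iota\big)$ for all $f\in\mathcal F$.
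6. $\|\xi_R+\xi(V)\|_{(\Lambda+NI)^{-1}}\lesssim\sqrt{d\iota}$ for all $V\in\mathcal V$.

Item 1 is Lemma 6, applied to the $K$ per-trajectory averages of $\phi_t\phi_t^\top$. Item 2 is Lemma 5(a).

Items 3–5 follow from Lemma 4. The predictable variation of $\xi_R$ is at most $L\sum_tr(x_t)\lesssim LK$, by Lemma 5(b). That of $\xi(f)$ is at most $L\mathbb V(f)$. For item 4 take a union bound over $n$, and for item 5 over the net. Moving $f$ by $1/N$ changes $\xi(f)$ by at most $2\sqrt L$ and $\sqrt{\mathbb V(f)}$ by at most one.

Item 6 is Lemma 7 with $G=NI$ and a union bound over the net. Here $\log\det(I+\Lambda/N)\le d\log(1+L)$, and passing to the net changes the norm by at most $2/\sqrt N$.

We work on this event. The regression targets lie in $[0,2]$ and least squares is a projection, so $\hat w_n^\top\Lambda\hat w_n\le4N$. By item 1, $\|\hat w_n\|_2^2\le8$. Hence $\hat V_n\in\mathcal V$.

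*Step 2: error propagation.* Put
$$e_n=\|\hat Q_n-r-P\hat V_{n-1}\|_\infty,\qquad E=\sum_{n=1}^He_n,\qquad\Delta_n=\hat V_n-V_n^*.$$
Maximization and clipping are nonexpansive, and true values lie in $[0,1]$. Induction on $n$ bounds both $\|\Delta_n\|_\infty$ and $\|\hat V_n-V_n^{\hat\pi}\|_\infty$ by $\sum_{j\le n}e_j$. It therefore suffices to bound $E$. The normal equations give
$$\hat w_n-w(\hat V_{n-1})=\Lambda^{-1}\big(\xi_R+\xi(V_{n-1}^*)+\xi(\Delta_{n-1})\big).\tag{10}$$

*Step 3: the budgets.* Since $r\ge0$, the sequence $(V_n^*)$ satisfies Lemma 1 with $e_{n,t}=0$. Its budget is $N+H\ell\lesssim N$. For the iterates and any $x=(s,a)$,
$$P\hat V_{n-1}(x)\le\min\{1,\hat Q_n(x)\}+e_n\le\hat V_n(s)+e_n.$$
Their budget is thus $O(N(1+E))$. Apply Lemma 2 with $\rho=\min\{1,E\}$, and note that $\rho(1+E)\le2E$. We obtain
$$\sum_{n<H}\mathbb V(V_n^*)\lesssim N,\qquad\sum_{n<H}\mathbb V(\Delta_n)\lesssim NE+Hd\iota.\tag{11}$$

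*Step 4: conclusion.* By (10) and item 1,
$$e_n\le\frac{2\sqrt L}N\big(\|\xi_R\|_2+\|\xi(V_{n-1}^*)\|_2+\|\xi(\Delta_{n-1})\|_2\big).$$
Sum over $n$, and use items 3–5, Cauchy–Schwarz and (11):
$$E\lesssim\frac LN\Big(H\sqrt{K\iota}+\sqrt{Hd\iota\,NE}+Hd\iota\Big)=L\sqrt{\frac\iota K}+\sqrt{E\cdot\frac{dL^2\iota}K}+\frac{dL\iota}K.$$
Since $E$ is finite, the AM–GM inequality gives $E\lesssim L\sqrt{\iota/K}+dL^2\iota/K$.

Finally, item 1 implies $\Lambda+NI\preceq3\Lambda$ and $\|\phi\|_{\Lambda^{-1}}\le\sqrt{2L/N}$. By (10) and item 6, $e_n\lesssim\sqrt{dL\iota/N}$, and so $E\lesssim\sqrt{dLH\iota/K}$. This argument uses only items 1 and 6, which also hold for independent transitions. ∎

## C Proofs in Section 5

**Proof of Theorem 4.** Since $C_\pi(s)\ge1$, we may assume $K\ge16c_0^2d^4\iota^3$. The proof uses only martingale inequalities, so it covers adaptively collected trajectories.

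*Step 1: the weights.* We claim that
$$\omega_t\|\phi_t\|_{\Gamma_t^{-1}}\le1,\qquad D:=\sum_t\|\phi_t\|_{\Gamma^{-1}}\lesssim d\iota.\tag{12}$$
The Sherman–Morrison formula gives
$$\|\phi_t\|_{\Gamma_t^{-1}}^2=\frac{z_t^2}{1+\omega_tz_t^2}\le\min\{z_t^2,1\}.$$
Either $\omega_t=1$ or $\omega_t\le1/z_t$, which proves the first claim. Checking the ranges $z_t<1/N$, $z_t\in[1/N,1]$ and $z_t>1$ shows that
$$\min\{z_t,1\}\le\frac1N+\min\{1,\omega_tz_t^2\}\le\frac1N+2\log\frac{\det\Gamma_t}{\det\Gamma_{t-1}}.$$
Since $\Gamma\succeq\Gamma_t$, summation gives $D\le1+2d\log(1+N^2W^2)$.

*Step 2: a variance-adaptive inequality.* Let $\nu_t$ be martingale differences with $|\nu_t|\le2$ and predictable variation $\sigma^2$. Put $S_t=\sum_{i\le t}\omega_i\phi_i\nu_i$. We claim that for $\tau\ge1$, with probability at least $1-2Ne^{-\tau}$,
$$\|S_N\|_{\Gamma^{-1}}\le2\sigma\sqrt\tau+6\tau.\tag{13}$$
This is a variant of an inequality of Zhao et al. (2023). We prove it by reduction to the plane, in the manner of Kallenberg and Sztencel (1991).

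Let $k_t=\omega_t\phi_t^\top\Gamma_t^{-1}S_{t-1}$, which is predictable. By (12),
$$|k_t|\le\|S_{t-1}\|_{\Gamma_{t-1}^{-1}},\qquad\|S_t\|_{\Gamma_t^{-1}}^2\le\|S_{t-1}\|_{\Gamma_{t-1}^{-1}}^2+2k_t\nu_t+\nu_t^2.$$
We construct a martingale $Y_t\in\mathbb R^2$ with $Y_0=0$ and $\|Y_t\|_2\ge\|S_t\|_{\Gamma_t^{-1}}$. Given $Y_{t-1}$, we have $|k_t|\le\|Y_{t-1}\|_2$. So there is a predictable unit vector $o_t$ with $\langle Y_{t-1},o_t\rangle=k_t$. Set $Y_t=Y_{t-1}+\nu_to_t$. Then
$$\|Y_t\|_2^2=\|Y_{t-1}\|_2^2+2k_t\nu_t+\nu_t^2,$$
which preserves the domination. Applying Lemma 4 to $Y_N$ proves (13).

*Step 3: the good event.* We always have $\|\hat w_n\|_2\le2N^2W^2$ and $\zeta_n\le4N$. The assumption on $K$ then gives $\beta_n\le N$. Hence every $\hat V_n$ belongs to the class $\mathcal V'$ of functions
$$s\mapsto\mathrm{clip}_{[0,1]}\max_a\big[\phi(s,a)^\top w-\|\phi(s,a)\|_G\big],\qquad\|w\|_2\le2N^2W^2,\quad0\preceq G\preceq N^2W^2I.$$
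Discretize $w$ to accuracy $1/(2N)$, and $G$ to Frobenius accuracy $1/(4N^2)$. This gives a $1/N$-net of log-cardinality $O(d^2\iota)$. The class does not depend on $c_0$.

For $V\in\mathcal V'$, let $\nu_t(V)=R_t+V(s_t')-\phi_t^\top w(V)$, and let $\sigma^2(V)$ be its predictable variation. For some $\ell\asymp d^2\iota$, with probability at least $1-\delta$, every $V\in\mathcal V'$ satisfies:

1. $\|\sum_t\omega_t\phi_t\nu_t(V)\|_{\Gamma^{-1}}\lesssim\sigma(V)\sqrt\ell+\ell$.
2. $|\sum_t\nu_t(V)^2-\sigma^2(V)|\le\frac12\sigma^2(V)+\ell$.
3. $1-V$ is $\ell$-typical, and $\sigma^2(V)\lesssim K+\mathbb V(V)$.

On the net, item 1 is (13). Item 2 is Lemma 4 applied to the centered variables $\nu_t(V)^2$, whose predictable variation is at most $4\sigma^2(V)$. Moving $V$ by $1/N$ changes each $\nu_t(V)$ by at most $2/N$. It therefore changes $\sigma$, $\sigma^2$, $\sum_t\nu_t^2$ and, by (12), the norm in item 1 by $O(1)$. Item 3 follows from Lemma 5 and $\sigma^2(V)\le2\sum_tr(x_t)+2\mathbb V(V)$.

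*Step 4: the penalties are valid.* Fix $n$. Write $\nu_t=\nu_t(\hat V_{n-1})$ and $Z_n=\|\hat w_n-w(\hat V_{n-1})\|_\Gamma$. The regularizer contributes at most one to $Z_n$. Items 1 and 2 thus give
$$Z_n\lesssim\Big(\ell\sum_t\nu_t^2\Big)^{1/2}+\ell.$$
The clipped prediction at $x_t$ differs from $\phi_t^\top w(\hat V_{n-1})$ by at most $\min\{2,Z_n\|\phi_t\|_{\Gamma^{-1}}\}$. The squares of these differences sum to at most $2Z_nD$. Hence
$$\sum_t\nu_t^2\le2\zeta_n+4Z_nD,\qquad\zeta_n\le2\sum_t\nu_t^2+4Z_nD.\tag{14}$$
The first inequality and AM–GM give
$$Z_n\lesssim\sqrt{\ell\zeta_n}+\ell D+\ell\lesssim d\sqrt{\iota\zeta_n}+d^3\iota^2.$$
The implied constant does not depend on $c_0$. We fix $c_0$ large enough that $Z_n\le\beta_n$. Then
$$0\le r+P\hat V_{n-1}-\hat Q_n\le2\beta_n\|\phi\|_{\Gamma^{-1}}.$$
By induction, $\hat V_n\le V_n^{\hat\pi}$ and $\hat Q_n\le Q_n^*\le1$. In particular $\hat V_n(s)\ge\hat Q_n(s,a)$. So for every $x=(s,a)$,
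$$\hat V_n(s)\ge r(x)+P\hat V_{n-1}(x)-2\beta_n\|\phi(x)\|_{\Gamma^{-1}}.\tag{15}$$

*Step 5: the penalties are small on average.* Let $\bar\beta=H^{-1}\sum_n\beta_n$. By (15), Lemma 1 applies with $e_{n,t}=2\beta_n\|\phi_t\|_{\Gamma^{-1}}$. The budget is $H(K+2D\bar\beta+\ell)$. Items 2 and 3 and the second inequality in (14) give
$$\frac1H\sum_n\zeta_n\lesssim K+D\bar\beta+\ell\lesssim K+d\iota\bar\beta.$$
By Jensen's inequality, $\bar\beta\lesssim d\sqrt{\iota(K+d\iota\bar\beta)}+d^3\iota^2$. Therefore
$$\bar\beta\lesssim d\sqrt{\iota K}+d^3\iota^2\lesssim d\sqrt{\iota K}.$$

*Step 6: change of measure.* Apply (2) with $u=\Gamma^{-1/2}g$ and average over a standard Gaussian vector $g$. Since $\mathbb E_g|\phi^\top\Gamma^{-1/2}g|=\sqrt{2/\pi}\,\|\phi\|_{\Gamma^{-1}}$,
$$\mathbb E_\pi\|\phi(X_h)\|_{\Gamma^{-1}}\le C_\pi(s)\frac DN\qquad\text{for every }h.$$
Summing (15) along a trajectory of $\pi$ now gives
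$$V_H^\pi(s)-V_H^{\hat\pi}(s)\le V_H^\pi(s)-\hat V_H(s)\le2H\bar\beta\,C_\pi(s)\frac DN\lesssim C_\pi(s)\frac{d^2\iota^{3/2}}{\sqrt K}.\qquad∎$$

## D Auxiliary Lemmas

When these lemmas are applied to the data, the conditioning at time $t$ includes all earlier transitions and the pair $x_t$.

**Lemma 4.** *Let $Z_1,\dots,Z_N$ be martingale differences in a Euclidean space, with $\|Z_t\|_2\le a$. Let $\sigma^2=\sum_t\mathbb E[\|Z_t\|_2^2\mid\text{past}]$ be their predictable variation. For $\tau\ge1$, with probability at least $1-2Ne^{-\tau}$,*
$$\Big\|\sum_tZ_t\Big\|_2\le2\sigma\sqrt\tau+3a\tau.$$

*Proof.* Rescale so that $a=1$. If $\sigma^2\le b$ almost surely, Theorem 3.4 of Pinelis (1994) implies
$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|_2\ge x\Big)\le2\exp\Big(-\frac{x^2}{2b+2x/3}\Big).$$
For each $b\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, stop the martingale just before its predictable variation exceeds $b$. Apply the inequality with $x=\sqrt{2b\tau}+2\tau/3$. There are at most $N$ values of $b$, and one of them satisfies $\sigma^2\le b\le\max\{1,2\sigma^2\}$. ∎

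**Lemma 5.** *(a) Let $\mathcal F$ be a deterministic class of functions $\mathcal S\to[-1,1]$ that contains a $1/N$-net of size $J$ in the supremum norm. With probability at least $1-\delta$, every $f\in\mathcal F$ is $\ell$-typical, with $\ell=O(\log(4NJ/\delta))$.*

*(b) With probability at least $1-\delta$, $\sum_tr(x_t)\le2K+10\log(4N/\delta)$.*

*Proof.* (a) Squaring is 2-Lipschitz on $[-1,1]$, so $\mathbb V(f^2)\le4\mathbb V(f)$. Let $\tau=\log(4NJ/\delta)$. Lemma 4 and a union bound give
$$|M(f)|+|M(f^2)|\lesssim\sqrt{\tau\mathbb V(f)}+\tau$$
on the net. Moving $f$ by $1/N$ changes $M(f)$, $M(f^2)$ and $\sqrt{\mathbb V(f)}$ by at most $2$, $4$ and $1$, respectively. The bound therefore extends to $\mathcal F$, and AM–GM gives typicality.

(b) The differences $r(x_t)-R_t$ have predictable variation at most $X=\sum_tr(x_t)$, and $\sum_tR_t\le K$. With $\tau=\log(4N/\delta)$, Lemma 4 gives $X\le K+2\sqrt{X\tau}+3\tau\le K+X/2+5\tau$. ∎

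**Lemma 6** (Tropp, 2012). *Let $G_1,\dots,G_K$ be independent $d\times d$ matrices with $0\preceq G_k\preceq LI$ and $\mathbb EG_k=I$. Then $\sum_kG_k\succeq KI/2$ with probability at least $1-de^{-K/(8L)}$.*

**Lemma 7** (Abbasi-Yadkori et al., 2011). *Let $\phi_t$ be predictable, let $\nu_t$ be conditionally centered and 1-sub-Gaussian, and let $G\succ0$ be deterministic. With probability at least $1-\delta$,*
$$\Big\|\sum_t\phi_t\nu_t\Big\|_{(G+\Lambda)^{-1}}^2\le\log\det(I+G^{-1}\Lambda)+2\log(1/\delta).$$
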